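\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\rng}[1]{\mathcal{C}(#1)}
\newcommand{\nullsp}[1]{\mathcal{N}(#1)}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The Reverse Order Law and the Identities Equivalent to It}
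\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which finite systems of identities, built from two rectangular matrices $A,B$ by products, conjugate transposes and Moore--Penrose pseudoinverses, are equivalent for matrices of all sizes to the reverse order law $(AB)^+=B^+A^+$. The criterion consists of a computation in a free group and seven linear programs, so it can be checked in polynomial time. For a single identity it is a rule of signs, and equivalence for real $2\times3$ and $3\times2$ matrices implies equivalence in general. The proof uses compound matrices and the Stieltjes moment problem. We also show that equivalence to the reverse order law becomes undecidable if sums are allowed, if matrices are replaced by Hilbert space operators with closed ranges, or if there are three factors.
\end{abstract}

\section{Introduction}
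By a theorem of Greville~\cite{Greville}, the reverse order law
\begin{equation}\label{eq:rol}
(AB)^+=B^+A^+
\end{equation}
is equivalent to the identity $A^+ABB^*A^*ABB^+=BB^*A^*A$. Many other identities with this property have been found since. Tian~\cite[Theorem~11.1]{Tian} gives a long list, see also~\cite{BenGreville,Ked1}. K\k{e}dzierski~\cite{Ked2} added the Riccati equation
\begin{equation}\label{eq:riccati}
XWW^*WX=W^*,\qquad\text{where}\quad W=AB,\quad X=B^+A^+.
\end{equation}
As an equation in an unknown $X$ it has many solutions besides $W^+$, yet none of the others can equal $B^+A^+$. This raises the question of which equations behave in this way. The results just quoted treat particular identities or particular families. The automated methods of~\cite{BHR,HRR} search for an algebraic proof of a given statement, but they are semi-decision procedures. We know of no earlier criterion that applies to an arbitrary identity.

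We give such a criterion for all finite systems of identities formed with products, ${}^*$ and ${}^+$, nested in any way, that make sense for rectangular $A$ and $B$. Passing to compound matrices reduces the question to the case $\rank AB=1$. In that case the failure of~(\ref{eq:rol}) is measured by a number $\gamma$ and two sequences $a,b$, each of which is either zero or positive, and the identities become linear equations in these quantities. Theorem~\ref{thm:main} says that a system is equivalent to~(\ref{eq:rol}) if and only if
\begin{enumerate}[i)]
\item the two sides of each identity involve the same matrices and agree in a free group, and
\item the linear equations force $\gamma$, $a$ and $b$ to vanish.
\end{enumerate}
For products of $W,W^*,X,X^*$ this amounts to counting factors (Corollary~\ref{cor:words}). The theorem of~\cite{Ked2} on~(\ref{eq:riccati}) is the simplest kind of case. A less obvious one is that
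\[WW^*WXX^*XW=(WX)^NW\quad\text{is equivalent to~(\ref{eq:rol}) if and only if}\quad N\ge4.\]

The reverse order law has also been studied by means of identities containing sums~\cite{Tian}, for Hilbert space operators~\cite{Bouldin,Izumino,DD}, and for three factors~\cite{Hartwig,CHHMRR}. Theorem~\ref{thm:undecidable} shows that no effective criterion exists in any of these three settings. In particular, there are systems which are equivalent to~(\ref{eq:rol}) for matrices but not for operators, and no algorithm recognizes them. Undecidability for matrix rings of unbounded size was derived from group theory in~\cite{HTZ,KT}. We start from the same source, but here the identities have to be consequences of one prescribed law, and the conclusion has to be that law.

Two ingredients of the main proof have precedents. Miao and Ben-Israel~\cite{MB} used volumes and products of cosines of principal angles to single out the pseudoinverse among $\{1,2\}$-inverses. That sufficiently log-convex sequences are Stieltjes moment sequences is known from~\cite{BS}, and binomial inequalities between moments are studied by polyhedral methods in~\cite{BRSVY}.

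\section{Notation}
The field $\bK$ is $\bR$ or $\bC$. We write $T^*$, $T^+$, $\rng{T}$, $\nullsp{T}$ and $\|T\|$ for the conjugate transpose, pseudoinverse, column space, null space and Frobenius norm of $T$. An operator is called positive definite if it is bounded, positive and boundedly invertible. For $A\in\bK^{m\times k}$ and $B\in\bK^{k\times n}$ put
\[W=AB,\quad X=B^+A^+,\quad P=A^+A,\quad Q=BB^+,\quad G=A^*A,\quad H=BB^*.\]

\emph{Expressions} are defined recursively, with $m,k,n$ treated as three distinct formal sizes. The letters $A$ and $B$ are expressions of sizes $m\times k$ and $k\times n$. If $S,T$ are expressions, then so are $T^*$, $T^+$ and, when the formal sizes match, $ST$. Thus $B(AB)^+A$ is an expression, while $BA$ and $A^2$ are not. An expression is \emph{mixed} if it contains both letters and \emph{pure} otherwise.

An \emph{identity} is an equation $S=T$ between expressions of the same formal size. It is mixed if both sides are mixed. A \emph{system} is a finite set of identities. Systems can state that an expression is Hermitian, normal or idempotent, or that two expressions satisfy some of the Penrose equations. They also cover range inclusions, because $\rng{S}\subset\rng{T}$ means $TT^+S=S$. A system is \emph{equivalent to}~(\ref{eq:rol}) if, for all values of $m,k,n$, it is satisfied by exactly the same pairs $(A,B)$ over $\bK$ as~(\ref{eq:rol}).

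Consider the free group on four generators $\mathsf A,\mathsf A^*,\mathsf B,\mathsf B^*$, with the order-reversing involution ${}^*$ that exchanges $\mathsf A$ with $\mathsf A^*$ and $\mathsf B$ with $\mathsf B^*$. Reading ${}^+$ as the group inverse assigns an element $\langle T\rangle$ of this group to each expression $T$. The total exponent of $\mathsf A$ and $\mathsf A^*$ in $\langle T\rangle$ is denoted by $\deg_AT$, and $\deg_BT$ is defined likewise. The degree of a pure expression is its degree in the letter it contains.

\begin{definition}
An identity $S=T$ is \emph{balanced} if $\langle S\rangle=\langle T\rangle$ and each of the letters $A,B$ occurs on both sides or on neither.
\end{definition}

\section{Preliminaries}
Greville~\cite{Greville} showed that~(\ref{eq:rol}) holds if and only if $\rng{GB}\subset\rng{B}$ and $\rng{HA^*}\subset\rng{A^*}$. As $G$ and $H$ are Hermitian, this reads
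\begin{equation}\label{eq:greville}
(AB)^+=B^+A^+\iff GQ=QG\ \text{ and }\ HP=PH.
\end{equation}
The same is true for bounded Hilbert space operators such that $A$, $B$ and $AB$ have closed ranges~\cite{Bouldin,Izumino}.

Let $A=U_m\Sigma U_k^*$ be a reduced SVD, so that $\Sigma$ is invertible. By induction, a pure expression $T$ in $A$ of formal size $s\times s'$ and degree $d$ has the value
\begin{equation}\label{eq:pure}
T=U_s\Sigma^dU_{s'}^*,
\end{equation}
and $d$ is even exactly when $s=s'$. The same applies to $B$. In particular, a balanced identity between pure expressions holds for all matrices. A pure expression $S$ in $A$ and a pure expression $T$ in $B$ can be multiplied only along the size $k$. Hence, whenever the respective product is an expression,
\begin{equation}\label{eq:junction}
ST=S(PQ)T,\qquad TS=T(QP)S.
\end{equation}
Every mixed expression contains such a product, namely any minimal mixed subexpression.

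\begin{lemma}\label{lem:balanced}
A balanced identity holds for every pair satisfying~(\ref{eq:rol}). An identity which is not balanced fails for some $A\in\bR^{2\times3}$, $B\in\bR^{3\times2}$ satisfying~(\ref{eq:rol}).
\end{lemma}

\begin{proof}
Assume~(\ref{eq:rol}). By~(\ref{eq:greville}), $Q$ commutes with $G$ and hence with $P$. So $E=PQ$ is an orthogonal projection commuting with $G$ and $H$. Split $\bK^m,\bK^k,\bK^n$ into $\rng{AE},\rng{E},\rng{B^*E}$, respectively, and their orthogonal complements. Then $A=A_1\oplus A_2$ and $B=B_1\oplus B_2$, where $A_1,B_1$ are invertible and $A_2B_2=0$. Expressions are evaluated block by block. On $(A_1,B_1)$ the value of $T$ depends only on $\langle T\rangle$ and the formal size. On $(A_2,B_2)$ every mixed expression vanishes, by~(\ref{eq:junction}). Together with~(\ref{eq:pure}) this proves the first claim.

Suppose that a letter, say $A$, occurs on one side only. For $A=0$ and $B\ne0$ that side vanishes, the other does not, and~(\ref{eq:rol}) holds.

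Suppose finally that $\langle S\rangle\neq\langle T\rangle$. By Sanov's theorem (see~\cite{LS}), $\Phi=\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$ and $\Psi=\Phi^*$ freely generate a free group. Let $A_1=\Phi\Psi\Phi^{-1}$ and $B_1=\Phi^2\Psi\Phi^{-2}$, so that $A_1^*=\Psi^{-1}\Phi\Psi$ and $B_1^*=\Psi^{-2}\Phi\Psi^2$. In a product of nonzero powers of these four matrices, with neighbouring bases distinct, the middle powers never cancel. Hence the four matrices are free generators, and $S\ne T$ at $(A_1,B_1)$. Append a zero column to $A_1$ and a zero row to $B_1$.
\end{proof}

The next lemma is the standard solution of a truncated Stieltjes moment problem.

\begin{lemma}\label{lem:hankel}
Let $J\ni0$ be a finite interval of integers. Let $\Theta_j$ be self-adjoint operators on a Hilbert space $\cH$ with $\Theta_0=I$. Assume that both block matrices $\mathbf H_\epsilon=[\Theta_{i+j+\epsilon}]_{i,j\in J}$, $\epsilon=0,1$, are positive definite. Then there are a Hilbert space $\cH'$, finite-dimensional if $\cH$ is, a positive definite operator $G_0$ on $\cH'$ and an isometry $V\colon\cH\to\cH'$ such that $V^*G_0^jV=\Theta_j$ for $j\in J$.
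\end{lemma}

\begin{proof}
Let $\cH'$ be $\cH^J$ with the inner product $\langle\mathbf H_0x,y\rangle$. Then $G_0=\mathbf H_0^{-1}\mathbf H_1$ is positive definite on $\cH'$. The coordinate embeddings $V_j\colon\cH\to\cH^J$ satisfy $\mathbf H_1V_j=\mathbf H_0V_{j+1}$ whenever $j,j+1\in J$. Therefore $G_0^jV_0=V_j$ for all $j\in J$. Since $\langle\mathbf H_0V_jx,V_0y\rangle=\langle\Theta_jx,y\rangle$, we may take $V=V_0$.
\end{proof}

\section{Compound Trick}
Let $T^{(r)}$ be the $r$-th compound of $T$, that is, the matrix of its $r\times r$ minors. We have $(ST)^{(r)}=S^{(r)}T^{(r)}$ and $(T^*)^{(r)}=(T^{(r)})^*$. Applying these rules to the Penrose equations gives $(T^+)^{(r)}=(T^{(r)})^+$. If $\rank T=r$, then $T^{(r)}$ has rank one and its column space is spanned by the Pl\"ucker vector of $\rng{T}$, so it determines $\rng{T}$. For square $T$, the trace of $T^{(r)}$ is the $r$-th elementary symmetric function of the eigenvalues of $T$.

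\begin{lemma}\label{lem:compound}
Let $r=\rank AB\ge1$. The pair $(A^{(r)},B^{(r)})$ has a product of rank one and satisfies every identity that $(A,B)$ satisfies. If it satisfies~(\ref{eq:rol}), then so does $(A,B)$.
\end{lemma}

\begin{proof}
The first two claims follow from the rules above. For the last one, assume $X^{(r)}=(W^+)^{(r)}$. The relations
\[W=A(PQ)B,\quad PQ=A^+WB^+,\quad X=B^+(QP)A^+,\quad QP=BXA\]
show that $PQ$ and $X$ have rank $r$. Hence $\rng{X}=\rng{W^*}$ and $\rng{X^*}=\rng{W}$.

Let $c_1,\dots,c_r\in(0,1]$ be the nonzero singular values of $PQ$. The matrices $WX=AQA^+$, $PQ$ and $PQP$ have the same nonzero eigenvalues, namely $c_1^2,\dots,c_r^2$. Therefore
\[c_1^2\cdots c_r^2=\tr\,(WX)^{(r)}=\tr\,(WW^+)^{(r)}=1.\]
So all $c_i$ equal $1$, and $PQ=PQ(PQ)^*PQ=PQPQ$. It follows that $WXW=A(PQPQ)B=W$. Using the two equalities of column spaces, $X=W^+(WXW)W^+=W^+$.
\end{proof}

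\section{Products of Rank One}
In this section $\rank AB=1$. The SVD of $PQ$ has the form
\[PQ=c\,pq^*,\]
with unit vectors $p\in\rng{A^*}$, $q\in\rng{B}$ and $c=p^*q\in(0,1]$. Negative powers of $G$ and $H$ mean powers of their pseudoinverses. For $j\in\bZ$ put
\[p_{2j}=G^jp,\quad p_{2j+1}=AG^jp,\quad \alpha_j=p^*G^jp,\qquad
q_{2j}=H^jq,\quad q_{2j+1}=B^*H^jq,\quad \beta_j=q^*H^jq.\]
The moments $\alpha_j,\beta_j$ are positive, and $\alpha_0=\beta_0=1$. Vectors with even index have formal size $k$. For odd $i$, the vector $p_i$ has size $m$ and $q_i$ has size $n$. All inner products between vectors of the same formal size are given by
\begin{equation}\label{eq:inner}
p_i^*p_j=\alpha_{(i+j)/2},\qquad q_i^*q_j=\beta_{(i+j)/2},\qquad p_{2i}^*q_{2j}=p_{2i}^*PQq_{2j}=c\,\alpha_i\beta_j,
\end{equation}
so they are positive. Let $S$ be a pure expression in $A$ of degree $d$ and $T$ a pure expression in $B$ of degree $e$. By~(\ref{eq:pure}) and insertion of $PQ$ or $QP$, whenever the formal sizes match,
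\begin{equation}\label{eq:action}
\begin{aligned}
Sp_i&=p_{i+d},&\qquad Sq_{2j}&=c\,\beta_j\,p_d,&\qquad ST&=c\,p_dq_e^*,\\
Tq_i&=q_{i+e},& Tp_{2j}&=c\,\alpha_j\,q_e,& TS&=c\,q_ep_d^*.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:symbol}
For every mixed expression $T$ one can compute, in time polynomial in its length, a Laurent monomial $\mu_T$ in $c,\alpha_j,\beta_j$ and two symbols $x_T,y_T\in\{p_i,q_i\mid i\in\bZ\}$ such that
\[T=\mu_T\,x_Ty_T^*\]
for all pairs with $\rank AB=1$.
\end{lemma}

\begin{proof}
Proceed by recursion on $T$. A product of two pure expressions, and a product of a pure and a mixed one in either order, is given by~(\ref{eq:action}) and its adjoint. A product of two mixed expressions is given by~(\ref{eq:inner}). Finally,
\[(\mu xy^*)^*=\mu\,yx^*,\qquad(\mu xy^*)^+=\frac{yx^*}{\mu\,(x^*x)(y^*y)}.\]
All indices and exponents are bounded by a constant multiple of the length of $T$.
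\end{proof}

For example,
\begin{equation}\label{eq:WX}
W=c\,p_1q_1^*,\qquad X=c\,q_{-1}p_{-1}^*,\qquad W^+=(c\,\alpha_1\beta_1)^{-1}q_1p_1^*.
\end{equation}

\begin{definition}
The \emph{defects} of the pair $(A,B)$ are the numbers
\[\gamma=-\log c^2,\qquad a_j=\log\frac{\alpha_{j-1}\alpha_{j+1}}{\alpha_j^2},\qquad b_j=\log\frac{\beta_{j-1}\beta_{j+1}}{\beta_j^2}\qquad(j\in\bZ).\]
They form three \emph{families} $\gamma$, $a=(a_j)$ and $b=(b_j)$. A triple $(\gamma,a,b)\in\bR\times\bR^\bZ\times\bR^\bZ$ is \emph{admissible} if each family is either zero or has only positive entries.
\end{definition}

To two symbols of the same formal size we assign a set of families:
\begin{gather*}
\cF(x,x)=\emptyset,\qquad\cF(p_i,p_j)=\{a\}\ \text{ and }\ \cF(q_i,q_j)=\{b\}\ \text{ for }i\ne j,\\
\cF(p_i,q_j)=\cF(q_j,p_i)=\{\gamma\}\cup\cF(p_i,p_0)\cup\cF(q_j,q_0).
\end{gather*}

\begin{lemma}\label{lem:defects}
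The defects form an admissible triple. Two vectors $x,x'\in\{p_i,q_i\mid i\in\bZ\}$ of the same formal size are parallel if and only if the families in $\cF(x,x')$ vanish. The law~(\ref{eq:rol}) holds if and only if all defects vanish.
\end{lemma}

\begin{proof}
For $i\ne j$ of the same parity, $p_i$ and $p_j$ are parallel exactly when $p$ is an eigenvector of $G$. This condition does not depend on $i,j$. By~(\ref{eq:inner}) and the Cauchy--Schwarz inequality for $p_{j-1},p_{j+1}$, we have $a_j\ge0$, with equality under the same condition. The case of $b$ is symmetric. Also $\gamma\ge0$, with equality exactly when $p=q$.

If $p_i$ and $q_j$ are parallel, with $i,j$ even, then they lie in $\rng{P}\cap\rng{Q}$. They are therefore fixed by $PQ$ and by $QP$, so they are parallel to both $p$ and $q$. Thus the families in $\cF(p_i,q_j)$ vanish. The converse is clear.

By~(\ref{eq:WX}), $X=W^+$ implies $a=b=0$. If $a=b=0$, then $p_1=\alpha_1p_{-1}$ and $q_1=\beta_1q_{-1}$, so $X=c^2W^+$. This proves the last claim.
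\end{proof}

Let $S=T$ be a balanced mixed identity. The families in $\cF(x_S,x_T)\cup\cF(y_S,y_T)$ are called \emph{forced} by the identity, and the others are called \emph{free}. Since $\|T\|^2=\mu_T^2(x_T^*x_T)(y_T^*y_T)$ is a Laurent monomial, the quantity
\[\ell=\log\|S\|^2-\log\|T\|^2\]
is an integer linear form in $\gamma,\log\alpha_j,\log\beta_j$. Substitute
\begin{equation}\label{eq:logmoments}
\log\alpha_j=j\log\alpha_1+\sum_{0<i<j}(j-i)a_i+\sum_{j<i\le0}(i-j)a_i
\end{equation}
and the same formula for $\log\beta_j$. Replacing $A$ by $\lambda A$, $\lambda>0$, multiplies $T$ by $\lambda^{\deg_AT}$ and $\alpha_1$ by $\lambda^2$, and changes neither $\beta_1$ nor the defects. So the coefficient of $\log\alpha_1$ in $\ell$ is $\deg_AS-\deg_AT=0$, and likewise for $\log\beta_1$. Thus \emph{$\ell$ is an integer linear form in finitely many defects}.

\begin{lemma}\label{lem:linear}
A pair with $\rank AB=1$ satisfies a balanced mixed identity if and only if the forced families vanish and $\ell=0$.
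\end{lemma}

\begin{proof}
By Lemma~\ref{lem:defects}, the forced families vanish exactly when $S=\zeta T$ for a scalar $\zeta$. By~(\ref{eq:inner}), $\tr T^*S>0$, so $\zeta>0$. Then $\ell=2\log\zeta$.
\end{proof}

The last lemma shows that, up to scale, admissibility is the only restriction on finitely many defects.

\begin{lemma}\label{lem:realize}
Let $(\gamma,a,b)$ be admissible and let $N\ge0$ be an integer. For every sufficiently large $\tau$ there are real matrices $A,B$ with $\rank AB=1$ whose defects are $\tau\gamma$ and $\tau a_j,\tau b_j$ for $|j|\le N$.
\end{lemma}

\begin{proof}
We first find a positive definite $G_0$ and a unit vector $p$ whose moments give the defects $\tau a_j$. If $a=0$, take $G_0=[1]$. Otherwise let $\phi\colon\bZ\to\bR$ be the strictly convex function with $\phi(0)=\phi(1)=0$ and second differences $a_j$. Put $\Theta_j=e^{\tau\phi(j)}$ and $J=\{-N-1,\dots,N+1\}$. A diagonal congruence takes $\mathbf H_\epsilon$ to the matrix with entries
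\[\exp\Bigl(\tau\bigl(\phi(i+j+\epsilon)-\tfrac12\phi(2i+\epsilon)-\tfrac12\phi(2j+\epsilon)\bigr)\Bigr),\]
which tends to $I$ as $\tau\to\infty$. So for large $\tau$, Lemma~\ref{lem:hankel} with $\cH=\bR$ gives $G_0$ and $p$. Obtain $H_0$ and $q$ from $b$ in the same way.

Write the spaces on which $G_0$ and $H_0$ act as orthogonal sums $\bR p\oplus\mathcal U$ and $\bR q\oplus\mathcal V$. Embed both isometrically in an orthogonal sum
\begin{equation}\label{eq:glue}
\operatorname{span}(p,q)\oplus\mathcal U\oplus\mathcal V,\qquad\text{where}\quad p^*q=c,
\end{equation}
with $c=e^{-\tau\gamma/2}$. Let $A$ and $B$ be $G_0^{1/2}$ and $H_0^{1/2}$, extended by zero on the orthogonal complements of their domains. Then $PQ=c\,pq^*$, and the defects are as required.
\end{proof}

\section{Main Result}
Let $\cE$ be a system of balanced identities. Its \emph{linear system} $\cL(\cE)$, in the unknowns $\gamma,a_j,b_j$, states for each mixed identity of $\cE$ that the forced families vanish and that $\ell=0$.

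\begin{theorem}\label{thm:main}
A system $\cE$ is equivalent to the reverse order law if and only if all its identities are balanced and $\cL(\cE)$ has no nonzero admissible solution. The answer is the same over $\bR$ and over $\bC$, and it can be found in time polynomial in the length of $\cE$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:balanced}, (\ref{eq:rol}) implies $\cE$ exactly when all identities are balanced. Assume that they are. The identities between pure expressions then always hold and can be discarded.

Suppose that $\cL(\cE)$ has no nonzero admissible solution, and let $(A,B)$ satisfy $\cE$. If $AB=0$, then $QP=0$ and $X=0=W^+$. Otherwise let $r=\rank AB$. By Lemma~\ref{lem:compound}, the pair $(A^{(r)},B^{(r)})$ satisfies $\cE$. By Lemmas~\ref{lem:defects} and~\ref{lem:linear}, its defects are an admissible solution of $\cL(\cE)$. They therefore vanish, so this pair satisfies~(\ref{eq:rol}). By Lemma~\ref{lem:compound} again, so does $(A,B)$.

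Conversely, let $(\gamma,a,b)$ be a nonzero admissible solution. Apply Lemma~\ref{lem:realize}, with $N$ bounding the absolute values of all indices in the forms $\ell$. The resulting real pair has the same vanishing families as $(\gamma,a,b)$, and all forms $\ell$ vanish on its defects. It satisfies $\cE$ by Lemma~\ref{lem:linear} and violates~(\ref{eq:rol}) by Lemma~\ref{lem:defects}.

Balance is tested by free reduction, and $\cL(\cE)$ is computed by Lemma~\ref{lem:symbol} and~(\ref{eq:logmoments}). There are seven choices of a nonempty set of positive families. By homogeneity, positivity of the finitely many relevant unknowns may be replaced by the lower bound $1$. This leaves seven linear feasibility problems of polynomial size, each solvable in polynomial time~\cite{Khachiyan}.
\end{proof}

\begin{corollary}\label{cor:signs}
For a balanced mixed identity the following conditions are equivalent.
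\begin{enumerate}[i)]
\item It is equivalent to the reverse order law.
\item It is equivalent to the reverse order law for $A\in\bR^{2\times3}$, $B\in\bR^{3\times2}$.
\item Every free family has a nonzero coefficient in $\ell$, and all nonzero coefficients of the free families have the same sign.
\end{enumerate}
For any other identity both i) and ii) fail.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives iii)$\Rightarrow$i), and i)$\Rightarrow$ii) is trivial.

Suppose that iii) fails. Select a free family absent from $\ell$ if there is one. Otherwise select the one or two free families that contain a given pair of coefficients of opposite signs. We use construction~(\ref{eq:glue}) with the following data. If $\gamma$ is selected, let $c$ range over $(0,1)$, and otherwise put $c=1$. If $a$ is selected, let $G_0=\diag(1,\lambda)$ and let $p$ be the unit vector in the direction $(1,\lambda^{-\sigma/2})$, where $\lambda>1$ and $\sigma\in\bR$. Otherwise put $G_0=[1]$. Treat $b$ in the same way, with its own parameters.

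For these pairs exactly the selected families are positive, so~(\ref{eq:rol}) fails and the forced families vanish. The space~(\ref{eq:glue}) has dimension at most $3$, and $A,B$ have ranks at most $2$. After changing orthonormal bases and adding or deleting zero rows and columns, they have the sizes in ii). It remains to find parameters with $\ell=0$.

If the selected family is absent from $\ell$, any parameters will do. In the other case, when $a$ is selected,
\[\alpha_j=\frac{1+\lambda^{j-\sigma}}{1+\lambda^{-\sigma}}.\]
For an integer $\sigma$ and $\lambda\to\infty$, the defect $a_\sigma$ tends to infinity while every other $a_j$ stays bounded. The same holds for $b$, and $\gamma\to\infty$ as $c\to0$. So $\ell$ takes both signs on a connected set of parameters, and it vanishes somewhere. Thus ii) fails.

Finally, an identity which is not balanced is covered by Lemma~\ref{lem:balanced}. A balanced identity between pure expressions holds for all pairs, including those just constructed.
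\end{proof}

\begin{remark}
The same proof decides whether a system of mixed identities, balanced or not, \emph{implies}~(\ref{eq:rol}). One keeps $\log\alpha_1$ and $\log\beta_1$ in the forms $\ell$ as unrestricted real unknowns, and looks for a solution with $(\gamma,a,b)$ admissible and nonzero. Any values of the two extra unknowns are attained by rescaling $A$ and $B$.
\end{remark}

\section{Equations of Riccati Type}
Let $u$ be an expression which is a product of factors $W,W^*,X,X^*$. Let $|u|$ be the number of factors, and let $\deg u$ be the number of factors $W,W^*$ minus the number of factors $X,X^*$. Let $\nu_m(u)$ and $\nu_n(u)$ count the occurrences of $XX^*$ and of $X^*X$, respectively, as two adjacent factors. If $u$ has formal size $s\times s'$, we say that its left end has size $s$ and its right end has size $s'$.

\begin{corollary}\label{cor:words}
Let $u,v$ be such products of the same formal size. Form the list
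\[|v|-|u|,\qquad\nu_m(u)-\nu_m(v),\qquad\nu_n(u)-\nu_n(v).\]
Delete the second entry if $u$ and $v$ have different factors at an end of size $m$, and the third if they have different factors at an end of size $n$. Then $u=v$ is equivalent to the reverse order law if and only if $\deg u=\deg v$ and the remaining entries are all positive or all negative.
\end{corollary}

\begin{proof}
Two adjacent factors of opposite degrees form one of $WX$, $XW$, $W^*X^*$, $X^*W^*$, and each of these cancels in the free group. Hence the identity is balanced exactly when $\deg u=\deg v$.

In computing $\ell$ we may set $\alpha_1=\beta_1=1$, so that $\alpha_{-1}=e^{a_0}$ and $\beta_{-1}=e^{b_0}$. Then~(\ref{eq:inner}) and~(\ref{eq:WX}) give
\[\log\mu_u^2=-|u|\gamma+2\nu_m(u)a_0+2\nu_n(u)b_0.\]
The vector at an end of size $m$ is $p_1$ or $p_{-1}$, according to the factor at that end. At an end of size $n$ it is $q_1$ or $q_{-1}$. So the deleted entries correspond to the forced families, and the norms of the end vectors contribute nothing to the coefficients of the free families. Apply Corollary~\ref{cor:signs}.
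\end{proof}

The two sides of~(\ref{eq:riccati}) have degree $1$ and differ at both ends, so the list is reduced to $-4$. The same reasoning shows that each periodicity relation $(XW)^NW^*(WX)^N=W^*$, $N\ge1$, derived from~(\ref{eq:riccati}) in~\cite{Ked2}, is itself equivalent to the reverse order law.

\section{Sums, Operators and Three Factors}
Expressions and systems in other rectangular letters are defined as in Section~2. Sums are allowed only in part i) of the next theorem, and infinite dimensions only in part ii).

\begin{theorem}\label{thm:undecidable}
No algorithm decides any of the following questions.
\begin{enumerate}[i)]
\item Is a given identity in $A,B$, in which sums are also allowed, equivalent to~(\ref{eq:rol})?
\item Is a given system in $A,B$ equivalent to~(\ref{eq:rol}) for all bounded Hilbert space operators such that $A,B,AB$ have closed ranges? This is undecidable even among systems which are equivalent to~(\ref{eq:rol}) for matrices and whose pseudoinverses exist for all such operators.
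\item Is a given system in two independent matrices $W,X$, of formal sizes $m\times n$ and $n\times m$, equivalent to $X=W^+$?
\item Is a given system in three matrices $A,B,C$ equivalent to $(ABC)^+=C^+B^+A^+$?
\end{enumerate}
\end{theorem}

We use three facts from group theory.
\begin{itemize}
\item There is a finitely presented group for which no algorithm decides whether a word is trivial (Novikov and Boone, see~\cite{LS}).
\item There is a finitely presented group for which no algorithm decides whether a word is trivial in every finite quotient (Slobodskoi~\cite{Slobodskoi}, in the form~\cite[Theorem~2.1]{BW}).
\item Finitely generated subgroups of $GL_n(\bC)$ are residually finite (Malcev, see~\cite{LS}). So a word which is trivial in every finite quotient of a finitely presented group is trivial in every finite-dimensional representation.
\end{itemize}

Let $\Gamma=\langle g_1,\dots,g_d\mid\mathcal R\rangle$ be a finite presentation and let $w$ be a word in the generators. Write $[g,h]=ghg^{-1}h^{-1}$. Take $L=4d+10$ letters $z_1,\dots,z_L$. Using pairwise disjoint sets of these letters, form $d$ copies $u_1,\dots,u_d$ of the word $[z_1,z_2]^2[z_3,z_4]^2$ and two copies $v_1,v_2$ of the word $[z_1,z_2]^2[z_3,z_4]^2z_5$. Put $u=(u_1,\dots,u_d)$ and
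\[\omega=\bigl[[v_1,w(u)],v_2\bigr].\]
Every letter has exponent sum zero in each $u_i$ and in $\omega$. If $w(u)=1$, then $\omega=1$.

A \emph{symmetry} is a self-adjoint unitary operator. The following lemma adapts the classical double commutator trick for permutations with disjoint supports.

\begin{lemma}\label{lem:gadget}
Let $\bar\Gamma$ be a quotient of $\Gamma$ in which $w\ne1$. Let $Y\subset Z$ be sets such that either $Z$ and $\bar\Gamma$ are finite, $|\bar\Gamma|$ divides $|Z|$ and $3|Y|\le|Z|$, or both $Y$ and $Z\setminus Y$ are countably infinite. Let each of $F_1,F_2$ be a permutation operator, a symmetry or a positive definite operator on $\ell^2(Y)$, extended by the identity to $\ell^2(Z)$. Then there is a tuple $K=(K_1,\dots,K_L)$ of positive definite operators on $\ell^2(Z)\otimes\bK^2$ such that
\[\rho(u(K))=I\quad(\rho\in\mathcal R),\qquad\omega(K)=[F_1,F_2]\otimes I_2.\]
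\end{lemma}

\begin{proof}
The positive definite matrices $R_1=\left[\begin{smallmatrix}2&0\\0&1\end{smallmatrix}\right]$ and $R_2=\left[\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right]$ have commutator $\left[\begin{smallmatrix}-3&2\\-5&3\end{smallmatrix}\right]$, whose square is $-I_2$. For an orthogonal projection $\Pi$, the two operators $(I-\Pi)\otimes I_2+\Pi\otimes R_i$ are positive definite, and the square of their commutator is $(I-2\Pi)\otimes I_2$. Every symmetry has the form $I-2\Pi$, and every permutation is a product of two permutations of order at most two. So positive definite values of the letters can be chosen to make the $u_i$ arbitrary permutation operators and $v_1,v_2$ equal to $F_1,F_2$, all tensored with $I_2$.

The assumptions allow a free action of $\bar\Gamma$ on $Z$. In it $w$ has no fixed points. Taking alternate points of each cycle of $w$ gives a set $Y_0$ with $wY_0\cap Y_0=\emptyset$. In the finite case $|Y_0|\ge|Z|/3$. In the infinite case $Y_0$ and its complement are infinite. After conjugating the action by a permutation of $Z$, we have $Y\subset Y_0$.

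Let $u_i$ take the value given by the action of $g_i$. Then the relations hold. We have $[F_1,w]=F_1F'$, where $F'=wF_1^{-1}w^{-1}$ acts only on $\ell^2(wY)$ and hence commutes with $F_1$ and $F_2$. Therefore $[[F_1,w],F_2]=[F_1,F_2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undecidable}, i) and ii)]
Let $A,B,AB$ have closed ranges. Put $M_j=QG^jQ$ for $j\ge1$. The operator $M_1=(AQ)^*(AQ)$ has closed range, and we put $E=M_1M_1^+$. As $G$ has closed range, each $M_j$ lies between two positive multiples of $M_1$. So $M_j$ vanishes on $\nullsp{E}$ and is invertible on $\rng{E}$. Any group word in the $M_j$ is therefore a well-defined expression, with $M_j^+$ as the inverse and $E$ as the unit.

Take three copies of the words $u,\omega$ in disjoint alphabets, and substitute $M_3,\dots,M_{3L+2}$ for the $3L$ letters. Let $\Omega$ be the product of the three copies of $\omega$. Consider the identities
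\[HP=PH,\qquad\rho(u)=E\quad\text{for all $\rho\in\mathcal R$ and all three copies of $u$}.\]
Define two systems by adding one more identity to these:
\[\cE_w^{\mathrm{sum}}\colon\quad M_2+\Omega=M_1^2+E,\qquad\qquad\cE_w^{\mathrm{prod}}\colon\quad M_2=M_1^2\,\Omega.\]

If~(\ref{eq:rol}) holds, then $M_j=M_1^j$ by~(\ref{eq:greville}). All $u_i$ and $\Omega$ then equal $E$, so both systems hold. In the other direction,
\[M_2-M_1^2=QG(I-Q)GQ\]
is positive semidefinite and vanishes exactly when $GQ=QG$. So a solution of either system satisfies~(\ref{eq:rol}) if and only if $M_2=M_1^2$, and this is the case when $\Omega=E$. Each copy of $u$ defines a representation of $\Gamma$ on $\rng{E}$. Consequently:
\begin{itemize}
\item If $w$ is trivial in every finite quotient, $\cE_w^{\mathrm{sum}}$ is equivalent to~(\ref{eq:rol}) for matrices.
\item If $w=1$ in $\Gamma$, $\cE_w^{\mathrm{prod}}$ is equivalent to~(\ref{eq:rol}) for operators.
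\item For every $w$, $\cE_w^{\mathrm{prod}}$ is equivalent to~(\ref{eq:rol}) for matrices. Indeed, on $\rng{E}$ we have $\det\Omega=1$, so $\det M_2=\det M_1^2$. Since $M_2-M_1^2$ is positive semidefinite, $M_2=M_1^2$.
\end{itemize}
We now prove the converses of the first two statements. In each case $Z$ is a disjoint union $Z_1\cup Z_2\cup Z_3$, and Lemma~\ref{lem:gadget} is applied once for each $Z_i$.

Suppose that $w\ne1$ in a finite quotient $\bar\Gamma$. Take $|Z_i|=2|\bar\Gamma|$, $Y=Z_i$, and two anticommuting symmetries $F_1,F_2$ of $\ell^2(Y)$. Their commutator is $-1$ on $Z_i$ and $1$ elsewhere. We obtain positive definite matrices $K_1,\dots,K_{3L}$ which satisfy the relations and give $\Omega(K)=-I$. In this case put $\kappa=3$.

Suppose that $w\ne1$ in $\Gamma$. Take $\bar\Gamma=\Gamma$ and countably infinite $Z_i$. Split $Z_{i+1}$ (indices modulo $3$) into two infinite sets $Y',Y''$, and let $Y=Z_i\cup Z_{i+1}$. Let $F_1$ be multiplication by $2$ on $Z_i\cup Y'$ and by $1$ elsewhere. Let $F_2$ be a permutation of $Y$ that maps $Z_i\cup Y'$ onto $Y'$. Then $[F_1,F_2]$ is $2$ on $Z_i$ and $1$ elsewhere. We obtain positive definite operators $K_1,\dots,K_{3L}$ which satisfy the relations and give $\Omega(K)=2I$. In this case put $\kappa=2$.

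In both cases set $K_j=I$ for $j>3L$, and
\[\Theta_0=\Theta_1=I,\qquad\Theta_2=\kappa I,\qquad\Theta_{j+2}=t_jK_j\quad(j\ge1).\]
We choose $t_1,t_2,\ldots>0$ successively so that all matrices $[\Theta_{i+j+\epsilon}]_{0\le i,j\le h}$, $\epsilon=0,1$, are positive definite. For $2h+\epsilon\le2$ they are, since $\kappa>1$. For larger $2h+\epsilon$, the block $\Theta_{2h+\epsilon}$ occurs only in the lower right corner, and all other blocks have smaller indices. The Schur complement of the leading part is therefore positive definite once the new scalar is large enough.

Apply Lemma~\ref{lem:hankel} with $J=\{0,\dots,3L+2\}$, and put $A=G_0^{1/2}$, $B=V$. Then $P=I$, $E=Q=VV^*$ and $M_j=V\Theta_jV^*$ for $1\le j\le 3L+2$. The scalars $t_j$ cancel in all $u_i$ and in $\Omega$. So the pair satisfies $\cE_w^{\mathrm{sum}}$ in the first case and $\cE_w^{\mathrm{prod}}$ in the second. It violates~(\ref{eq:rol}), because $M_2=\kappa E\ne M_1^2$.

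The Novikov--Boone theorem now gives ii). The identities $S_i=T_i$ of $\cE_w^{\mathrm{sum}}$ all have size $k\times k$, and together they are equivalent to the single identity
\[\sum_i(S_i^*S_i+T_i^*T_i)=\sum_i(S_i^*T_i+T_i^*S_i).\]
So Slobodskoi's theorem gives i).
\end{proof}

In the remaining proof, many generators are stored in one matrix and read off by a shift. This device comes from the wreath product embeddings of B.~H.~Neumann and H.~Neumann~\cite{NN}.

\begin{proof}[Proof of Theorem~\ref{thm:undecidable}, iii) and iv)]
Now $W$ and $X$ are independent. Put $E=W^+W$, $D=XW$ and $T=W^*W$. Begin with the identities
\[XX^+=W^+W,\qquad X^+X=WW^+.\]
They imply that $D$ and $T$ vanish on $\nullsp{E}$ and map $\rng{E}$ bijectively onto itself. They also give $X=DW^+$, so $X=W^+$ exactly when $D=E$. Group words in $D,T$ are read as expressions, as before. Put
\[N=9(2^{L+1}+1),\qquad z_j=D^{-9\cdot2^j}\,T\,D^{9\cdot2^j}\quad(1\le j\le L),\]
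and add the identities
\begin{equation}\label{eq:shift}
\rho(u)=E\quad(\rho\in\mathcal R),\qquad D=\omega\,(D^2\omega D^{-2})(D^4\omega D^{-4})\cdots(D^{N-3}\omega D^{3-N}).
\end{equation}
If $X=W^+$, then all $z_j$ equal $T$ and the system holds. If $w$ is trivial in every finite quotient, then any solution has $\omega=E$, hence $D=E$ and $X=W^+$.

Suppose that $w\ne1$ in a finite quotient $\bar\Gamma$. On $\ell^2(\bZ/N\times\bar\Gamma)\otimes\bK^2$ let $D$ be the shift $i\mapsto i+1$ of the first coordinate. Divide this space into the blocks supported on the sets $Z_h=\{9h,\dots,9h+8\}\times\bar\Gamma$, with $h$ taken modulo $2^{L+1}+1$. Apply Lemma~\ref{lem:gadget} with $Z=Z_0$, $Y=\{0,1,2\}\times\bar\Gamma$ and the transpositions $F_1=(1\ 2)$, $F_2=(0\ 1)$ of the first coordinate. Their commutator is the cycle $(0\ 1\ 2)$. Let $T$ be block diagonal, equal to the translate of $K_l$ on block $2^l$ for $l=1,\dots,L$, and to the identity on the other blocks.

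Then $z_j$ carries $K_l$ on block $2^l-2^j$. For $l\ne j$ these differences are nonzero and pairwise distinct modulo $2^{L+1}+1$. So $z_j=K_j$ on block $0$, and on any other block at most one $z_j$ differs from the identity. Since the exponent sums vanish, all $u_i$ and $\omega$ are the identity outside block $0$. Hence $\rho(u)=I$ and $\omega=(0\ 1\ 2)$. The last identity in~(\ref{eq:shift}) becomes
\[(0\ 1\ \cdots\ N-1)=(0\ 1\ 2)(2\ 3\ 4)\cdots(N-3\ \ N-2\ \ N-1),\]
which is true. Thus $W=T^{1/2}$, $X=DW^{-1}$ is a solution with $X\ne W^+$. Slobodskoi's theorem gives iii).

For iv), substitute $W=ABC$ and $X=C^+B^+A^+$ in these systems. It suffices to show that every pair $W\in\bK^{m\times n}$, $X\in\bK^{n\times m}$ arises in this way. Take
\begin{equation}\label{eq:triple}
A=\begin{bmatrix}I_m&0\end{bmatrix},\quad B=\begin{bmatrix}W&I_m-WX\\I_n&-X\end{bmatrix},\quad C=\begin{bmatrix}I_n\\0\end{bmatrix},\quad\text{so that}\quad B^{-1}=\begin{bmatrix}X&I_n-XW\\I_m&-W\end{bmatrix}.
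\end{equation}
Then $ABC=W$ and $C^+B^+A^+=C^*B^{-1}A^*=X$.
\end{proof}

\section{Examples}
\begin{example}
Greville's identity is $PHGQ=HG$. Its sides are $c^3\alpha_1\beta_1\,p_0q_0^*$ and $c\,q_2p_2^*$, so all three families are forced. Tian's identity $WXW=X^+$, on which the proof in~\cite{Ked2} relies, has sides $c^3p_1q_1^*$ and $(c\,\alpha_{-1}\beta_{-1})^{-1}p_{-1}q_{-1}^*$. Here $a$ and $b$ are forced, and the coefficient of $\gamma$ in $\ell$ is $-4$. Both identities are balanced, so Corollary~\ref{cor:signs} confirms that they are equivalent to~(\ref{eq:rol}).
\end{example}

\begin{example}
For $WW^*WXX^*XW=(WX)^NW$, $N\ge0$, the list in Corollary~\ref{cor:words} is $2N-6,\,1,\,1$. So the identity is equivalent to~(\ref{eq:rol}) exactly when $N\ge4$. For $N=3$, any two noncommuting orthogonal projections $A,B$ give a counterexample. For $N=2$ take
\[A=\begin{bmatrix}1&1&0\\0&1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\\1\end{bmatrix},\quad\text{so that}\quad W=\begin{bmatrix}1\\0\end{bmatrix},\quad X=\tfrac12\begin{bmatrix}1&-1\end{bmatrix}.\]
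Both sides equal $W/4$, but $X\ne W^+$.
\end{example}

\begin{example}
Let $M_j=QG^jQ$, and let $(i_1,\dots,i_h)$, $(j_1,\dots,j_h)$ be lists of positive integers with the same sum. Consider the balanced system
\[HP=PH,\qquad M_{i_1}\cdots M_{i_h}=M_{j_1}\cdots M_{j_h}.\]
The first identity contributes exactly the equations $\gamma=0$ and $b=0$. For a product of rank one, $M_j=c^2\alpha_jq_0q_0^*$. By~(\ref{eq:logmoments}), the second identity contributes
\[\sum_{s\ge1}a_s\sum_{l=1}^h\bigl(\max(i_l-s,0)-\max(j_l-s,0)\bigr)=0.\]
The inner sums are all nonnegative exactly when the first list majorizes the second. So the system is equivalent to~(\ref{eq:rol}) if and only if one list majorizes the other and is not a rearrangement of it. For instance, $M_1M_4=M_2M_3$ gives an equivalent system and $M_1M_4^2=M_2^2M_5$ does not.
\end{example}

\begin{example}
By~(\ref{eq:triple}), for any $W$, every solution of $XWW^*WX=W^*$ has the form $C^+B^+A^+$ with $ABC=W$. So the Riccati equation does not imply the reverse order law for three factors. For instance, $A=[1\ \ 0]$, $B=\left[\begin{smallmatrix}1&2\\1&1\end{smallmatrix}\right]$ and $C=A^*$ give $ABC=1$ and $C^+B^+A^+=-1$.
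\end{example}

\end{document}
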